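# A Short Proof of the Functional Central Limit Theorem in Concurrent Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the functional central limit theorem behind the simultaneous confidence bands of Creutzinger, Liebl, Mensinger and Sharp (2026). One variance computation controls the score process, the design matrix and the residual variance together. The proof needs no chaining, no infinite-dimensional central limit theorem and no imported uniform law of large numbers. It uses one derivative instead of two and also covers HC3 standard errors under heteroskedasticity. The covariance kernel in the original statement needs a correction off the diagonal, as we show by example.

**Keywords:** functional data analysis, simultaneous inference, tightness, Sobolev norm

## 1 Introduction

Simultaneous inference for functional data usually starts from a Gaussian limit for an estimator, viewed as a random continuous function. For the concurrent linear model (Hastie and Tibshirani, 1993; Ramsay and Silverman, 2005, Ch. 14), such a limit is the main theorem of Creutzinger et al. (2026). Their Theorem 1 states that the studentized least squares estimator of the conditional mean converges in $C[0,1]$ to a Gaussian process.

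In this paper, we derive that theorem from one elementary lemma. The derivative of a normalized sum of independent centered curves is again such a sum, so its expected squared $L^2$ norm does not depend on the sample size. By the Cauchy-Schwarz inequality, this norm bounds all increments of the path at once, which gives tightness. We apply this observation to the matrix of products of regressors and errors. One block yields the Gaussian limit, and division by $\sqrt n$ yields all the uniform consistency needed in the homoskedastic case.

The original argument runs through Lemmas 6–8 and Theorems 10 and 11 of Creutzinger et al. (2026). It obtains random moduli of continuity from Hahn (1977), and then uniform laws in one and two time variables from the stochastic equicontinuity theory in Davidson (2021). Parts of that development also serve other results, but none of it is needed for Theorem 1. Our lemma also supplies a missing step. The proof of their Theorem 11 invokes equicontinuity of the summands, whereas it is required for the normalized sums.

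The original argument can be shortened by quoting a central limit theorem in $C[0,1]$ (Jain and Marcus, 1975; Hahn, 1977), as Telschow and Schwartzman (2022) do for mean functions, or the moment criterion of Billingsley (1968, Theorem 12.3). The work then lies in the chaining argument or maximal inequality behind the quoted result. Our proof replaces that work by the Cauchy-Schwarz inequality. Closest to our approach is the combination of the Sobolev embedding with the Hilbert space central limit theorem (Ledoux and Talagrand, 1991, Ch. 10). That theorem has to establish tightness in the Sobolev space itself, while we need only boundedness there. Obtaining tightness from a moment bound and a compact embedding is a standard device (see, for instance, Flandoli and Gatarek, 1995; Coppini and Ruszel, 2026), and we claim no novelty for it or for the conclusions of our lemma. Our contribution is the reduction of the whole studentized theorem to this device.

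Related work addresses other versions of the problem. Chang and McKeague (2024) treat concurrent regression with non-smooth features by empirical likelihood. Kneip et al. (2026) state a Gaussian approximation for the concurrent-only coefficient when historical effects are present. Basu and Otto (2026) study dependent curves through a strong invariance principle, and Bastian (2026) constructs bands for mean functions without a functional limit theorem.

Section 2 states the theorem, Section 3 shows why the covariance kernel must be corrected, and Section 4 concludes. Appendix A contains the assumptions and the complete proof.

## 2 Limit Theory for Concurrent Regression

We observe independent copies $(Y_i,X_i)$, $i=1,\dots,n$, of a pair satisfying

$$Y(t)=X^{\mathsf T}(t)\beta(t)+\varepsilon(t),\qquad t\in[0,1],\tag{1}$$

with $X(t)\in\mathbb R^K$. Write

$$\Sigma_X(s,t)=\mathbb E[X(s)X^{\mathsf T}(t)],\qquad \Sigma_{X\varepsilon}(s,t)=\mathbb E[X(s)\varepsilon(s)\varepsilon(t)X^{\mathsf T}(t)],$$

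and put $\Sigma(t)=\Sigma_X(t,t)$. The target is $x^{\mathsf T}(t)\beta(t)$ for a given deterministic covariate curve $x=x_{\mathsf{new}}$. When the argument $t$ is omitted, all operations are pointwise in $t$.

### 2.1 Pointwise Estimators

The least squares estimator is

$$\hat\beta=\hat\Sigma^{-1}\frac1n\sum_{i=1}^nX_iY_i,\qquad\text{where}\quad \hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^{\mathsf T}.$$

Its residuals are $e_i=Y_i-X_i^{\mathsf T}\hat\beta$ and its leverages are $h_i=n^{-1}X_i^{\mathsf T}\hat\Sigma^{-1}X_i$. The asymptotic covariance kernel of $x^{\mathsf T}\hat\beta$ will be

$$c_{\mathsf{CB}}(s,t)=x^{\mathsf T}(s)\,\Sigma(s)^{-1}\,\Sigma_{X\varepsilon}(s,t)\,\Sigma(t)^{-1}\,x(t).\tag{2}$$

For the variance $v(t)=c_{\mathsf{CB}}(t,t)$, Creutzinger et al. (2026) propose the homoskedastic and the HC3 estimator,

$$\hat v_{\mathsf{hom}}=\Big(\frac1n\sum_{i=1}^ne_i^2\Big)x^{\mathsf T}\hat\Sigma^{-1}x,\qquad
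\hat v_{\mathsf{HC3}}=\frac1n\sum_{i=1}^n\frac{e_i^2\,(x^{\mathsf T}\hat\Sigma^{-1}X_i)^2}{(1-h_i)^2}.$$

### 2.2 The Simultaneous Limit

A statistic that is undefined at some $t$ is set to zero on all of $[0,1]$. The proof shows that this happens with probability tending to zero.

**Theorem 1** *Let Assumptions 1 and 3–6 of Appendix A.1 hold, and let $\hat v$ be one of the following:*

*(a) any estimator with continuous paths such that $\sup_t|\hat v(t)-v(t)|\to0$ in probability;*

*(b) $\hat v_{\mathsf{hom}}$, provided that Assumption 2 (homoskedasticity) also holds;*

*(c) $\hat v_{\mathsf{HC3}}$.*

*Then*

$$T_n:=\sqrt n\,\hat v^{-1/2}\big(x^{\mathsf T}\hat\beta-x^{\mathsf T}\beta\big)\xrightarrow{d}\mathcal{GP}(0,c_{\mathsf{SCB}})\quad\text{in }C[0,1],$$

*where the limit is the centered Gaussian process with kernel $c_{\mathsf{SCB}}(s,t)=c_{\mathsf{CB}}(s,t)/\sqrt{v(s)v(t)}$.*

The statistic and the mode of convergence are those of Creutzinger et al. (2026, Theorem 1), and our assumptions are implied by theirs (Appendix A.1.1). The conclusion differs in one respect. In place of (2), their Equation (5) reads

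$$\tilde c_{\mathsf{CB}}(s,t)=x^{\mathsf T}(s)\,\Sigma_X(s,t)^{-1}\,\Sigma_{X\varepsilon}(s,t)\,\Sigma_X(s,t)^{-1}\,x(t).\tag{3}$$

The two kernels agree on the diagonal. They agree everywhere if the regressors are constant in time, as in the sprint start application of that paper. Since weak limits are unique, Theorem 1 proves the statement as printed in every case in which it is true.

## 3 Example: The Covariance Kernel

We show that (3) can give the wrong limit under the original assumptions.

### 3.1 Data-generating Process

Let $N_1,\dots,N_4$ be independent standard normal variables. Take $\beta=0$, $g(t)=2t-1$, and

$$X(t)=(1,\;N_1\cos t+N_2\sin t)^{\mathsf T},\qquad \varepsilon(t)=N_3\cos t+N_4\sin t,\qquad x(t)=(1,\;g(t))^{\mathsf T}.$$

The error is centered and independent of $X$. All paths are smooth, and the suprema of their derivatives have all moments. With $r=\cos(s-t)$, which is positive on $[0,1]^2$, we have

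$$\mathbb E[\varepsilon(s)\varepsilon(t)]=r,\qquad \Sigma_X(s,t)=\operatorname{diag}(1,r),\qquad \Sigma_{X\varepsilon}(s,t)=\operatorname{diag}(r,r^2).$$

An iid sample therefore satisfies Assumptions 1–5 of Creutzinger et al. (2026).

Their Assumption 6 requires the kernels $r$ and $x^{\mathsf T}(s)\Sigma_X(s,t)^{-1}x(t)=1+g(s)g(t)/r$ to have positive roughness. The squared roughness of a kernel $k$ is the mixed derivative of $k(s,t)/\sqrt{k(s,s)k(t,t)}$ on the diagonal. For symmetric $k$, it equals $\partial_s\partial_t\log k(s,t)|_{s=t}$. Our two kernels give $1$ and $(4-g^2-g^4)/(1+g^2)^2$. Both are positive, because $|g|\le1$.

### 3.2 Results

Equations (2) and (3) become

$$c_{\mathsf{CB}}(s,t)=r+g(s)g(t)r^2,\qquad \tilde c_{\mathsf{CB}}(s,t)=r+g(s)g(t).$$

By Theorem 1, the limit of $(T_n(0),T_n(1))$ has correlation $\tfrac12(1-\cos1)\cos1>0$. Formula (3) gives $\tfrac12(\cos1-1)<0$ instead.

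## 4 Conclusion

The functional limit theorem for concurrent regression follows from finite-dimensional limit theorems and a variance computation for first derivatives. It needs no second derivatives, no smoothness of $\beta$, no roughness condition and no rank condition off the diagonal. We have not revisited the separate results of Creutzinger et al. (2026) on almost sure consistency and roughness estimation. With time-varying regressors, the roughness used to calibrate the confidence band should be computed from (2).

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix, and $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms on $[0,1]$. For random functions, $\xrightarrow{d}$ and $\xrightarrow{p}$ always refer to the supremum norm.

**Definition 2 (Sobolev Norm)** *For an absolutely continuous $f:[0,1]\to\mathbb R$, let*

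$$\|f\|_H=|f(0)|+\|f'\|_2.$$

*For vector- or matrix-valued $f$, let $\|f\|_H$ be the sum of these norms over all entries.*

For random $f$, we take $f'$ to be the upper limit of difference quotients with step $1/m$. It is then jointly measurable in time and outcome.

Besides the multivariate central limit theorem, the weak law of large numbers and the Arzelà-Ascoli theorem, we use two textbook facts about random elements of $C([0,1],\mathbb R^d)$ (Billingsley, 1999, Sections 2, 3, 5 and 7).

- *Prokhorov's theorem.* A tight sequence whose finite-dimensional distributions converge has a limit in distribution, and this limit has the limiting finite-dimensional distributions.
- *Slutsky's theorem.* For deterministic $u$, the statements $U_n\xrightarrow{d}u$ and $U_n\xrightarrow{p}u$ are equivalent. If they hold and $V_n\xrightarrow{d}V$, then $U_nV_n\xrightarrow{d}uV$.

### A.1 Assumptions

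Let $G=(X^{\mathsf T},\varepsilon)^{\mathsf T}$.

1. **Linear model:** Equation (1) holds, and $\mathbb E[X(t)\varepsilon(t)]=0$ for all $t$.
2. **Homoskedasticity** (only for $\hat v_{\mathsf{hom}}$): $\Sigma_{X\varepsilon}(t,t)=\mathbb E[\varepsilon(t)^2]\,\Sigma(t)$ for all $t$.
3. **Random sampling:** The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$.
4. **Smoothness and moments:** $G$ has absolutely continuous paths, and $\mathbb E\|GG^{\mathsf T}\|_H^2<\infty$.
5. **Rank condition:** $\Sigma(t)$ is invertible for all $t$.
6. **Nondegeneracy:** $x$ is continuous, and $v(t)>0$ for all $t$.

#### A.1.1 Discussion

These conditions follow from Assumptions 1–6 of Creutzinger et al. (2026). Assumptions 1 and 2 follow from their counterparts by iterated expectations, and Assumption 3 is unchanged. Assumption 4 follows from their Assumptions 4(a) and 4(b), the latter with derivative orders zero and one, because

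$$\|G_jG_k\|_H\le\|G_jG_k\|_\infty+\|(G_jG_k)'\|_\infty.$$

Assumption 5 is the diagonal case of theirs. Their Assumption 6 makes $x$ continuous and nowhere zero. It also presupposes $\mathbb E[\varepsilon(t)^2]>0$, since the roughness of the error kernel is otherwise undefined. Hence $v=\mathbb E[\varepsilon^2]\,x^{\mathsf T}\Sigma^{-1}x>0$.

### A.2 Lemma

Part (b) of the lemma is needed only for the HC3 estimator.

**Lemma 3 (Sample Moments)** *Let $\xi,\xi_1,\xi_2,\dots$ be iid $\mathbb R^d$-valued random functions with absolutely continuous paths and $\mathbb E\|\xi\|_H^2<\infty$.*

*(a) $W_n=n^{-1/2}\sum_{i=1}^n(\xi_i-\mathbb E\xi)$ converges in distribution to a continuous centered Gaussian process with the covariance kernel of $\xi$. In particular, $n^{-1}\sum_{i=1}^n\xi_i\xrightarrow{p}\mathbb E\xi$.*

*(b) $Q_n=n^{-1}\sum_{i=1}^n\xi_i\xi_i^{\mathsf T}\xrightarrow{p}\mathbb E[\xi\xi^{\mathsf T}]$.*

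**Proof** The Cauchy-Schwarz inequality, applied entrywise to $f(t)-f(s)=\int_s^tf'$, gives

$$|f(t)-f(s)|\le\|f\|_H\,|t-s|^{1/2},\qquad \|f\|_\infty\le\|f\|_H.\tag{4}$$

By the Arzelà-Ascoli theorem, each ball $\{\|f\|_H\le R\}$ thus has compact closure in the supremum norm. By Markov's inequality, every sequence $F_n$ with $\sup_n\mathbb E\|F_n\|_H<\infty$ is therefore tight.

(a) Fubini's theorem gives $\mathbb E\xi(t)=\mathbb E\xi(0)+\int_0^t\mathbb E\xi'(u)\,du$. So $W_n$ is absolutely continuous, with $W_n'=n^{-1/2}\sum_i(\xi_i'-\mathbb E\xi')$ almost everywhere. Let $w_n$ be an entry of $W_n$, and let $\eta$ be the corresponding entry of $\xi$. Since variances of independent summands add,

$$\mathbb E[w_n(0)^2]=\operatorname{Var}\eta(0),\qquad \mathbb E\|w_n'\|_2^2=\int_0^1\operatorname{Var}\eta'(t)\,dt.$$

Both quantities are at most $\mathbb E\|\xi\|_H^2$. Hence $\sup_n\mathbb E\|W_n\|_H<\infty$, and $W_n$ is tight. Its finite-dimensional distributions converge by the multivariate central limit theorem, so Prokhorov's theorem gives the first claim. Dividing by $\sqrt n$ gives the second.

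(b) For scalar functions, the product rule and (4) give

$$\|fg\|_H\le\|f\|_H\|g\|_\infty+\|f\|_\infty\|g'\|_2\le2\|f\|_H\|g\|_H.$$

Thus $\mathbb E\|Q_n\|_H\le\mathbb E\|\xi\xi^{\mathsf T}\|_H\le2\,\mathbb E\|\xi\|_H^2$, and $Q_n$ is tight. By the weak law of large numbers, its finite-dimensional distributions converge to those of the deterministic function $\mathbb E[\xi\xi^{\mathsf T}]$. The theorems of Prokhorov and Slutsky finish the proof. ■

### A.3 Theorem

**Proof of Theorem 1** Apply Lemma 3(a) to the vector $\xi$ of all entries of $GG^{\mathsf T}$. Since $\mathbb E[X\varepsilon]=0$, we obtain

$$S_n:=\frac1{\sqrt n}\sum_{i=1}^nX_i\varepsilon_i\xrightarrow{d}S,\qquad M_n:=\frac1n\sum_{i=1}^nG_iG_i^{\mathsf T}\xrightarrow{p}\mathbb E[GG^{\mathsf T}],\tag{5}$$

where $S$ is centered Gaussian with kernel $\Sigma_{X\varepsilon}$. In particular, $\hat\Sigma\xrightarrow{p}\Sigma$.

By (4) and dominated convergence, $\Sigma$ and $v$ are continuous. So $v$ and the smallest eigenvalue of $\Sigma$ are bounded away from zero on $[0,1]$. With probability tending to one, $\hat\Sigma(t)$ is therefore invertible for all $t$, with inverse bounded by a fixed constant. It follows that $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}\xrightarrow{p}0$. By Slutsky's theorem,

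$$\sqrt n(\hat\beta-\beta)=\hat\Sigma^{-1}S_n\xrightarrow{d}\Sigma^{-1}S.\tag{6}$$

(a) Since $\min_tv(t)>0$, we have $\hat v^{-1/2}\xrightarrow{p}v^{-1/2}$. By (6) and Slutsky's theorem,

$$T_n\xrightarrow{d}v^{-1/2}x^{\mathsf T}\Sigma^{-1}S.$$

This process is centered Gaussian with kernel $c_{\mathsf{SCB}}$.

(b) The residuals are $e_i=\hat\gamma^{\mathsf T}G_i$, where $\hat\gamma=\big((\beta-\hat\beta)^{\mathsf T},1\big)^{\mathsf T}$. By (6), $\hat\gamma\xrightarrow{p}(0,\dots,0,1)^{\mathsf T}$. Then (5) and Assumption 2 give

$$\hat v_{\mathsf{hom}}=(\hat\gamma^{\mathsf T}M_n\hat\gamma)\,x^{\mathsf T}\hat\Sigma^{-1}x\xrightarrow{p}\mathbb E[\varepsilon^2]\,x^{\mathsf T}\Sigma^{-1}x=v,$$

and part (a) applies.

(c) By Lemma 3(b), every fourth-order sample moment of $G$ converges uniformly in probability to its expectation. Hence, for $j,k\le K$,

$$\frac1n\sum_{i=1}^ne_i^2X_{ij}X_{ik}=\sum_{l,m=1}^{K+1}\hat\gamma_l\hat\gamma_m\,\frac1n\sum_{i=1}^nG_{il}G_{im}G_{ij}G_{ik}\xrightarrow{p}\mathbb E[\varepsilon^2X_jX_k].$$

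Therefore $\hat v_0:=n^{-1}\sum_ie_i^2(x^{\mathsf T}\hat\Sigma^{-1}X_i)^2\xrightarrow{p}v$. The leverages are nonnegative, and the same convergence of fourth moments shows that $h=\max_ih_i$ satisfies

$$h^2\le\sum_{i=1}^nh_i^2\le\frac{|\hat\Sigma^{-1}|^2}{n}\cdot\frac1n\sum_{i=1}^n|X_i|^4\xrightarrow{p}0.$$

On the event $\|h\|_\infty<1$, the estimator $\hat v_{\mathsf{HC3}}$ is continuous and

$$\hat v_0\le\hat v_{\mathsf{HC3}}\le(1-h)^{-2}\hat v_0.$$

Thus $\hat v_{\mathsf{HC3}}\xrightarrow{p}v$, and part (a) applies. ■
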